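# Densest k-Points under the KL Divergence: Core-Set Enumeration Is Almost Optimal if 3SAT Needs Almost Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest-kPoints problem asks for the $k$ points of smallest "variance" among $n$ given points in dimension $d$. For Euclidean distances, Ding, Ma, and Yang obtain approximation schemes by enumerating core-sets. The same method works for the Kullback–Leibler (KL) divergence when all entries are within a factor $\Delta$ of each other, with a running-time exponent linear in $\Delta$. We ask how far this can be improved.

Assume that 3SAT with $M$ clauses needs time $2^{M^{1-o(1)}}$. For all constants $\alpha\ge1$ and $0<\delta<1/\alpha$, we prove that the KL version has no $\alpha$-approximation in time $(nd)^{O(k^{1/\alpha-\delta})}$. This holds even when $\Delta=k+1$ and $k=o(\log n)$. It excludes every constant ratio in polynomial time. Conversely, for every fixed $\alpha>1$, a modified enumeration achieves ratio $\alpha$ with exponent $\min(k,\Delta)^{1/\alpha+o(1)}$. Under the assumption, this exponent is therefore optimal up to the $o(1)$ term.

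## 1 Introduction

Finding one tight cluster among many irrelevant objects is a basic task in data analysis. When the objects are probability distributions, tightness is commonly measured by the KL divergence. For $a,x\ge0$ and probability vectors $p,p'\in\Re^d$, let

$$\kappa(a,x)=a\ln\frac ax-a+x,\qquad \mathrm{KL}(p,p')=\sum_{i=1}^d\kappa(p_i,p'_i),$$

where $\kappa(0,x)=x$, and $\kappa(a,0)=\infty$ for $a>0$. We write $\log$ for the binary logarithm.

In the **Densest-kPoints-KL** problem, the input is an integer $k$ and a set $P$ of $n$ probability vectors. We seek $C\subseteq P$ with $|C|=k$ that minimizes

$$\mathrm{var}(C)=\min_x\sum_{p\in C}\mathrm{KL}(p,x).$$

The *spread* $\Delta$ of $P$ is the largest ratio $p_i/p'_i$ with $p,p'\in P$. We put $\Delta=\infty$ if some entry is zero.

We need two standard facts. The first shows that the best center is the centroid $\mathrm{avg}(C)$. The second is the log-sum inequality.

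**Fact 1.1** *If $a_1,\dots,a_k$ have mean $\bar a$, then $\sum_i\kappa(a_i,x)=\sum_i\kappa(a_i,\bar a)+k\,\kappa(\bar a,x)$.*

**Fact 1.2** $\kappa(a+a',x+x')\le\kappa(a,x)+\kappa(a',x')$.

Our lower bounds use one of the following assumptions, where $M$ is the number of clauses.

**Assumption 1.3** *For every $\gamma>0$, 3SAT cannot be decided in time $2^{O(M^{1-\gamma})}$.*

**Assumption 1.4** *For some constant $c_0>0$, 3SAT cannot be decided in time $2^{O(M/\log^{c_0}M)}$.*

The Exponential Time Hypothesis (ETH) implies Assumption 1.4, which implies Assumption 1.3. We avoid ETH itself because a refutation has been announced (see the account in [6]). For another use of an "almost ETH" in clustering, see [16]. Our reduction, Theorem 3.9, is deterministic and unconditional.

**Outline and Contributions.** Section 2 reviews earlier work. Section 3 proves the lower bounds (Theorem 3.10):

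- Under Assumption 1.3, a constant ratio $\alpha$ needs exponent $k^{1/\alpha-o(1)}$.
- Under Assumption 1.4, the loss $k^{o(1)}$ shrinks to a polylogarithm, and no polynomial-time algorithm has ratio $o(\log k/\log\log k)$.

The hard instances have $\Delta=k+1$. They lie in the range $k\in\omega(1)\cap o(\log n)$, which [9] singles out as the open case for its Euclidean problems. Section 4 gives the matching algorithm (Theorem 4.3), and Section 5 lists some remaining questions.

## 2 A Survey: Core-Sets and the KL Divergence

We begin with the algorithms. [14] shows that the centroid of a small sample is a good 1-means center. [9] enumerates all small samples and takes the $k$ points nearest to each sample center. For squared Euclidean distance, this gives ratio $1+\epsilon$ in time $n^{O(1/\epsilon)}$. [21] gives another scheme for the same problem. [8, 11] study the search for one dense cluster under Bregman divergences, under the name *one-class clustering*.

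[2] extends the sampling lemma to the KL divergence when all entries lie in an interval $[\lambda,\upsilon]$, with samples of size $O(\upsilon/(\lambda\epsilon))$. The enumeration in [9, Section 4.3.1] needs only such a lemma. Together they give ratio $1+\epsilon$ for Densest-kPoints-KL with exponent $O(\upsilon/(\lambda\epsilon))$. This is the closest earlier result. For unrestricted entries, [5] gives an $O(\log n)$-approximation for partitioning distributions into clusters.

On the hardness side, [1] proves that Bregman $k$-median is NP-hard, and that Bregman $k$-center is NP-hard to approximate within a specific constant. [7] studies the related Minimum $k$-Union problem, with lower bounds from a conjecture on random hypergraphs. We know of no published approximation lower bound for Densest-kPoints-KL.

Our reduction borrows several ideas:

- Encoding an assignment by a vector of low-degree polynomials appears in [12].
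- Proving time lower bounds through agreement of local views appears in [17].
- Routing constraints through a network is standard in short PCPs [19].
- Lemma 3.7 adapts the differential-equation argument that Kalev and Ta-Shma [15], following [13], use to build lossless expanders.
- Step 3 of Lemma 3.8 is the transitivity argument of Raz and Safra [20].

The main new ingredient is Lemma 3.8. It recovers a global polynomial from an arbitrary collection of local views, even if their common values are shared by only a tiny fraction of the views.

## 3 Densest k-Points v.s. Satisfiability

Fix a 3CNF formula with $M$ clauses, where $M$ is sufficiently large. Let $c$ be a large absolute constant. The reduction takes integers $k,b$ and powers of two $m,s$ satisfying

$$2\le b\le s,\qquad k^{20}\le b^m,\qquad s(ms)^m\le M,\qquad s\Lambda\le k,\qquad\text{where }\Lambda=b^4\log^cM. \tag{1}$$

These conditions imply $20\le m\le\log M$ and $k\le M^{1/20}$. One should regard $\Lambda$ as negligible. We will build about $2^{M/s}$ points whose optimum, suitably scaled, is at most about $\ln s$ if the formula is satisfiable, and is about $\ln k$ otherwise.

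### 3.1 From sets to distributions

Given a family of $r$-element subsets of $\{1,\dots,d\}$, represent each set $S$ by the probability vector

$$\frac{\mathbf 1+k\mathbf 1_S}{d+kr}.$$

Let $C$ consist of $k$ of the sets. An *incidence* is a pair $(S,\omega)$ with $\omega\in S\in C$. The *multiplicity* of $\omega$, and of the incidence, is the number of sets of $C$ containing $\omega$. Put $Z=k^2r/(d+kr)$.

**Lemma 3.1** *The quantity $\mathrm{var}(C)/Z$ is an average of nonnegative terms, one per incidence. The term of an incidence of multiplicity $j$ is within $2$ of $\ln(k/j)$. Moreover, $\mathrm{var}(C)/Z\le\ln(|\bigcup C|/r)+2$.*

**Proof.** Multiply all vectors by $d+kr$. A coordinate of multiplicity $0$ costs nothing. One of multiplicity $j\ge1$ has mean $j+1$, and its cost is

$$j(k+1)\ln(k+1)-k(j+1)\ln(j+1)=jk\,(\psi(k)-\psi(j))\ge0,$$

where $\psi(j)=(1+1/j)\ln(1+j)\in[\ln j,\ln j+2]$. Divide this cost equally among its $j$ incidences. There are $kr$ incidences in total, which gives the first two statements. The average of $k/j$ over incidences is $|\bigcup C|/r$, so the last follows from Jensen's inequality. □

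### 3.2 Spreading the formula over a grid

We use two known results.

**Theorem 3.2 ([10, 3], with [18] for bounded occurrence)** *In polynomial time, a 3CNF formula with $M$ clauses can be transformed into one with at most $M\log^{O(1)}M$ clauses, in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. For unsatisfiable formulas, every assignment violates an $\Omega(1)$ fraction of the new clauses.*

**Lemma 3.3 ([4])** *Every permutation of $\{0,1\}^L$ is a composition $\pi_1\circ\dots\circ\pi_{2L-1}$ of permutations, each changing at most one bit of its argument. They can be found in time $2^{O(L)}$.*

Apply Theorem 3.2. By taking disjoint copies and repeating clauses and literals, we may assume that the number of clauses is a power of two, at least $M$, and that each clause has exactly four literals. Only the constants change. Call the occurrences of variables *slots*. Their number is $t=2^L$, with $4M\le t\le M\log^{O(1)}M$.

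Name the slots by $L$-bit strings, so that the slots of a clause differ only in the last two bits. Let $T=s(ms)^m$. The first $\log T$ bits of a slot name its *cell*. Reading these bits as binary numbers identifies the cells with the integer points

$$y=(y_0,\dots,y_m)\in[0,s)\times[0,ms)^m.$$

Two cells are *adjacent* if their names differ in one bit.

Let $\pi$ permute the slots of each variable cyclically, and decompose it by Lemma 3.3. Each slot $o$ gets $2L$ registers $x_0(o),\dots,x_{2L-1}(o)$. The *content* of a cell is the list of its $2Lt/T$ registers. A cell *passes* if:

1. the values $x_0(o)$ in its slots are Boolean and satisfy its clauses;
2. for each of its slots, $x_{2L-1}(o)=x_0(o)$, and $x_j(o)=x_{j-1}(\pi_j(o))$ for $1\le j<2L$.

This check reads only the cell and its adjacent cells.

**Claim 3.4** *If the formula is satisfiable, some Boolean contents make every cell pass. Otherwise, for any contents, more than a $1/L^2$ fraction of the cells fail.*

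**Proof.** For the first part, place a satisfying assignment in the registers $x_0$ and copy it along the $\pi_j$.

Now suppose a fraction $\beta$ of the cells fail. Each $\pi_j$ is a permutation, so $x_0(o)=x_0(\pi(o))$ for all but a $2L\beta$ fraction of the slots. Give each variable the value in its first slot, or $0$ if that value is not Boolean. A violated clause lies in a failing cell or contains a variable whose slots disagree. By bounded occurrence, such clauses form an $O(L\beta)$ fraction. Hence $\beta=\Omega(1/L)$. □

### 3.3 Choosing the hyperplanes

Set

$$h=L^2,\qquad D=2L^2s,\qquad B=5bh^2,$$

and let $\mathbb F$ be the field of prime order $q$, where $6L^5s\le q\le12L^5s$. From (1),

$$q\le k,\qquad \frac{3hD}q\le\frac1L,\qquad D+h^2<q,\qquad kq^{2m}<2^h. \tag{2}$$

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb F^{m+1}$. For $u\in\{0,\dots,b-1\}^m$, let $H_u$ be the kernel of

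$$\ell_u(z)=z_0+\sum_{i=1}^mu_iz_i.$$

Given nonzero $\lambda_1,\dots,\lambda_m\in\mathbb F$, place the cell $y$ at the point $(y_0,\lambda_1y_1,\dots,\lambda_my_m)$. Since $ms\le q$, the cells form a product set $Y\subseteq\mathbb F^{m+1}$ of size $T$.

**Lemma 3.5** *In time $2^{O(kL^2)}$ we can find $\lambda_1,\dots,\lambda_m$ and a family $\mathcal H$ of $k$ hyperplanes $H_u$ such that:*

*(a) any four of their linear forms are linearly independent;*

*(b) any $Bq$ of them cover all but a $2/B$ fraction of $Y$.*

**Proof.** Exhaustive search fits the time bound, so it suffices to prove existence. Choose the $\lambda_i$ and the $k$ vectors $u$ uniformly and independently.

An affine space of dimension at most two contains at most $b^2$ vectors of $\{0,\dots,b-1\}^m$. So (a) fails with probability at most $k^4b^{2-m}\le k^{-14}$.

For (b), let $\chi$ be a nontrivial additive character of $\mathbb F$. Fix two of the random vectors, $u$ and $u'$, and a pair $(\xi,\xi')\in\mathbb F^2\setminus\{0\}$. The bias

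$$\mathbf E_{z\in Y}\,\chi(\xi\ell_u(z)+\xi'\ell_{u'}(z))$$

is a product of $m+1$ independent factors of modulus at most $1$. For $i\ge1$, the coefficient $\xi u_i+\xi'u'_i$ vanishes with probability at most $1/b$. If it does not vanish, Parseval's identity bounds the mean squared modulus of the $i$-th factor, over $\lambda_i$, by $1/(ms)$. So the expected squared modulus of the bias is at most

$$\left(\frac1b+\frac1{ms}\right)^m\le b^{-m/2}\le k^{-10}.$$

There are at most $k^2q^2\le k^4$ biases. By Markov's inequality, with probability at least $1-k^{-2}$ they all have modulus at most $k^{-2}$.

In that event, take any $Bq$ of the hyperplanes, and let $R(z)$ count those containing $z$. Then $R(z)-B=q^{-1}\sum_u\sum_{\xi\ne0}\chi(\xi\ell_u(z))$. Separating the diagonal terms of its squared modulus gives

$$\mathbf E_{z\in Y}(R(z)-B)^2\le B+(Bq)^2k^{-2}\le B+1.$$

Thus $R(z)=0$ on at most a $2/B$ fraction of $Y$. □

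By (a), on any one hyperplane of $\mathcal H$, or on the intersection of two, the remaining members cut out distinct hyperplanes. We use this repeatedly.

### 3.4 The sets

Define the set of directions

$$V=\{e_i-je_0:\ 1\le i\le m,\ 0\le j<b\}.$$

Exactly $m$ of them lie in $H_u$, namely the $e_i-u_ie_0$, and they form a basis of $H_u$.

Let $A$ be the set of differences between adjacent cells in $Y$. It has at most $2L$ members, each a multiple of some $e_i$. Let $W$ contain $0$ and $A$. In addition, whenever some $a\in A$ can be written as $\tau_1v_1+\tau_2v_2+\tau_3v_3$ with linearly independent $v_1,v_2,v_3\in V$, put $\tau_1v_1$ and $\tau_1v_1+\tau_2v_2$ into $W$. Zero coefficients are allowed. Then $|W|=O(b^3L^4)$.

A *table* is a list $F=(F_w)_{w\in W}$. Each $F_w$ is a tuple of $2Lt/T$ polynomials over $\mathbb F$, of degree less than $s$ in $z_0$ and less than $ms$ in every other variable. Their total degree is at most $D$. The *signature* of $F$ at $z$ is

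$$\mathrm{sig}_F(z)=\big(\partial^\nu F(z)\big)_{\nu\in\{0,\dots,2h-1\}^V},\qquad \partial^\nu=\prod_{v\in V}\partial_v^{\nu_v},$$

where $\partial_v$ is the formal derivative in direction $v$. The *view* of $F$ on $H\in\mathcal H$ is the set

$$\{(z,\mathrm{sig}_F(z)):z\in H\},$$

of size $r=q^m$. It is *valid* if:

(V1) $F_{w'}(z)=F_w(z+w'-w)$ for all $z\in H$ and all $w,w'\in W$ with $w'-w\in H$;

(V2) every cell $z\in Y\cap H$ passes when its own content is read from $F_0(z)$, and that of each adjacent cell $z+a$ is read from $F_a(z)$.

Both conditions depend only on the view. For each view $p$, write $H_p$ for its hyperplane and fix a table $F^p$ that produces it.

Call a collection of views *coherent* if their hyperplanes are distinct and one tuple $G=(G_w)_{w\in W}$ of total degree at most $D$ satisfies $G=F^p$ on $H_p$ for each member $p$. We do not require $G$ to be a table.

**Lemma 3.6** *If the formula is satisfiable, there are $k$ valid views whose union has size at most $qr$. Otherwise, no $Bq$ valid views are coherent.*

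**Proof.** Suppose the formula is satisfiable. Interpolate the contents from Claim 3.4 on the product set $Y$ to get $F_0$, and set $F_w(z)=F_0(z+w)$. All $k$ views of this table are valid. Their union has at most one element for each $z\in\mathbb F^{m+1}$.

Conversely, suppose $Bq$ valid views are coherent, with common tuple $G$. Call $v\in V$ *popular* if it lies in more than $D$ of their hyperplanes. If $w'-w$ is a multiple of a popular direction, then by (V1) the polynomials $G_{w'}(z)-G_w(z+w'-w)$ vanish on more than $D$ hyperplanes. Hence they vanish identically.

At most $mbD\le Bq-2$ of the hyperplanes contain an unpopular direction. So two of them, $H_u$ and $H_{u'}$, contain none. Choose $j$ with $u_j\ne u'_j$. The popular directions $e_j-u_je_0$ and $e_j-u'_je_0$ span $e_0$ and $e_j$. Adding the popular direction $e_i-u_ie_0$ also spans $e_i$. Thus each $a\in A$ is a combination of three independent popular directions.

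By the definition of $W$, we can move from $0$ to $a$ inside $W$ in three steps along popular directions. Therefore $G_a(z)=G_0(z+a)$.

Give each cell $z$ the content $G_0(z)$. By (V2), every covered cell passes. By Lemma 3.5(b), at most a $2/B<1/L^2$ fraction of the cells fail. Claim 3.4 shows that the formula is satisfiable. □

### 3.5 Views that overlap often are coherent

We must now deal with arbitrary collections of views. They may come from unrelated tables, and many may use the same hyperplane. The first lemma says that, within any small collection, agreement to order $h$ at one typical point forces agreement on a whole subspace.

**Lemma 3.7** *Let $C$ be a nonempty index set of size at most $k$. For each $p\in C$, let $H_p\in\mathcal H$, and let $g_p$ be a tuple of polynomials on $H_p$ of degree at most $D$. Suppose all tuples have the same length. Then there exist:*

- *a coloring of $C$ with $h$ colors;*
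- *nonzero polynomials $\sigma_p$ on $H_p$ of degree at most $hD$, with coefficients in the algebraic closure of $\mathbb F$;*
- *for each $z\in H_p$ with $\sigma_p(z)\ne0$, a set $\mathcal E(p,z)\subseteq\mathcal H\setminus\{H_p\}$ of size at most $h^2$,*

*with the following property. Let $p,p'$ have the same color, and let $z\in H_p\cap H_{p'}$ satisfy $\sigma_p(z)\ne0$ and $H_{p'}\notin\mathcal E(p,z)$. If all derivatives of $g_p-g_{p'}$ along $H_p\cap H_{p'}$ of orders $0,\dots,h-1$ vanish at $z$, then $g_p=g_{p'}$ on $H_p\cap H_{p'}$.*

**Proof.** Using a basis of an extension field of $\mathbb F$, regard each tuple as a single polynomial over that field. For a multilinear polynomial $Q(X_0,\dots,X_{h-1})$ over the same field, define

$$Q^p(z,v)=Q\big(g_p(z),\partial_vg_p(z),\dots,\partial_v^{h-1}g_p(z)\big),\qquad z,v\in H_p.$$

This polynomial has $2m$ variables, total degree at most $hD<q$, and degree at most $h^2$ in $v$. Requiring $Q^p=0$ for all $p$ imposes at most $kq^{2m}$ linear conditions on $2^h$ coefficients. By (2), there is a nonzero solution $Q_0$.

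Obtain $Q_{i+1}$ by differentiating $Q_i$ in the highest-indexed variable on which it depends. After at most $h$ steps we reach a nonzero constant. Color $p$ by the least $i$ with $Q_{i+1}^p\ne0$. Note that $Q_i^p=0$.

View $Q_{i+1}^p$ as a polynomial in $v$, and let $\sigma_p(z)$ be one of its nonzero coefficients. When $\sigma_p(z)\ne0$, let $\mathcal E(p,z)$ consist of those $H\ne H_p$ for which $Q_{i+1}^p(z,\cdot)$ vanishes on $H_p\cap H$. These give distinct linear factors of a nonzero polynomial, so there are at most $h^2$.

Take $p,p',z$ as in the statement, with common color $i$. Write $Q_i=X_jS+U$, where $S=Q_{i+1}$ and $U$ involve only $X_0,\dots,X_{j-1}$. Let $v\in H_p\cap H_{p'}$ satisfy $S^p(z,v)\ne0$, and put

$$f(\tau)=g_p(z+\tau v),\qquad \tilde f(\tau)=g_{p'}(z+\tau v).$$

Both solve the differential equation given by $Q_i$. Writing $S[f]$ for $S(f,f',\dots)$ and subtracting, we get

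$$(f-\tilde f)^{(j)}S[f]+\tilde f^{(j)}\big(S[f]-S[\tilde f]\big)+\big(U[f]-U[\tilde f]\big)=0.$$

Suppose $f-\tilde f$ is nonzero and vanishes at $\tau=0$ to order exactly $\rho$. Then $j<h\le\rho\le D<q$. The first summand vanishes to order exactly $\rho-j$, since the characteristic exceeds $\rho$ and $S[f](0)\ne0$. The other two vanish to higher order, since $S$ and $U$ involve only derivatives of order below $j$. This is impossible, so $f=\tilde f$.

Hence $S^p(z,v)\cdot(g_p-g_{p'})(z+v)=0$ for every $v\in H_p\cap H_{p'}$. This product has degree at most $h^2+D<q$, so it is the zero polynomial. Its first factor is nonzero because $H_{p'}\notin\mathcal E(p,z)$. Thus its second factor is zero. □

**Lemma 3.8** *Let $C$ be a set of at most $k$ views, no $Bq$ of which are coherent. Then all but a $3/L$ fraction of its incidences have multiplicity at most $10bL^{12}$.*

**Proof.** Apply Lemma 3.7 three times, to the restrictions to $H_p$ of:

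- $g_p^{(1)}=F^p$;
- $g_p^{(2)}$, the entries $\partial^\nu F^p$ of the signature with all $\nu_v<h$;
- $g_p^{(3)}$, the entries of the signature with $\nu_v=0$ for all $v\in V\cap H_p$.

Color each view by its triple of colors, and let $\sigma_p$ be the product of its three polynomials. Write $\mathcal E^{(1)},\mathcal E^{(2)}$ for the exceptional sets of the first two applications.

Since $V\cap H_p$ is a basis of $H_p$, the derivative hypothesis of Lemma 3.7 holds at $z$ in each of these cases:

- for $g^{(1)}$, when $g_p^{(2)}(z)=g_{p'}^{(2)}(z)$;
- for $g^{(2)}$, when the signatures at $z$ are equal;
- for $g^{(3)}$, when the signatures at $z$ are equal and $H_p=H_{p'}$.

Write an incidence as $(p,z)$, and call it *regular* if $\sigma_p(z)\ne0$. By the Schwartz–Zippel lemma and (2), at most a $1/L$ fraction are irregular. Group the regular incidences into *bundles* by their element $(z,\mathrm{sig}_{F^p}(z))$ and their color.

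The views in a bundle have distinct hyperplanes. Indeed, two of them on the same hyperplane $H$ would have the same $g^{(3)}$ throughout $H$. Differentiating along $H$ would make their signatures equal throughout $H$, so they would be the same view.

Call a bundle *large* if it has more than $2BL$ members. We claim that, for each view $p$, at most a $1/L$ fraction of its incidences lie in large bundles. Suppose this fails for $p$.

*Step 1: $p$ has many neighbors.* Call $p'$ a *neighbor* if it has the color of $p$ and a different hyperplane, and if on $H_p\cap H_{p'}$ we have $g_{p'}^{(2)}=g_p^{(2)}$ and $\sigma_{p'}\not\equiv0$.

If $(p,z)$ is in a large bundle, every other view of that bundle whose hyperplane is outside $\mathcal E^{(2)}(p,z)$ is a neighbor. So $z$ lies on at least $2BL-h^2\ge BL$ distinct hyperplanes of neighbors. Each such hyperplane contains a $1/q$ fraction of $H_p$. By double counting, there is a set $N$ of $Bq$ neighbors with distinct hyperplanes.

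Say that $p_1,p_2\in N$ *conflict* if $F^{p_1}$ and $F^{p_2}$ differ somewhere on $H_{p_1}\cap H_{p_2}$.

*Step 2: each $p_1\in N$ has fewer than $2h^2q$ conflicts.* Otherwise, take exactly $2h^2q$ conflicting views. For uniform $z\in H_p\cap H_{p_1}$, let $R(z)$ count those whose hyperplanes contain $z$. By Lemma 3.5(a), this is a sum of pairwise independent indicators, with mean $2h^2$. Chebyshev's inequality gives $\Pr[R(z)\le h^2]\le2/h^2$. Also $\Pr[\sigma_{p_1}(z)=0]\le1/L$.

Hence some $z$ has $R(z)>h^2$ and $\sigma_{p_1}(z)\ne0$. Choose a conflicting $p_2$ with $z\in H_{p_2}$ and $H_{p_2}\notin\mathcal E^{(1)}(p_1,z)$. Both views are neighbors of $p$, so

$$g_{p_1}^{(2)}(z)=g_p^{(2)}(z)=g_{p_2}^{(2)}(z).$$

The first application of Lemma 3.7 now says that they do not conflict, a contradiction.

*Step 3: there are no conflicts.* Given $p_1,p_2\in N$, at least $Bq-2-4h^2q>D$ other members of $N$ conflict with neither. Thus $F^{p_1}-F^{p_2}$ vanishes on more than $D$ distinct hyperplanes of $H_{p_1}\cap H_{p_2}$. It therefore vanishes on this whole space.

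*Step 4: $N$ is coherent.* List its members as $p_1,p_2,\dots$, with linear forms $\ell_1,\ell_2,\dots$. Suppose $G$ has degree at most $D$ and agrees with the first $j$ of them on their hyperplanes. By Step 3, the restriction of $F^{p_{j+1}}-G$ to $H_{p_{j+1}}$ is divisible by $\ell_1\cdots\ell_j$. Extend the quotient to a tuple $G'$ on $\mathbb F^{m+1}$ without increasing its degree. Then $G+\ell_1\cdots\ell_jG'$ has degree at most $D$ and agrees with the first $j+1$.

By induction $N$ is coherent, contrary to the hypothesis. This proves the claim.

Let $I$ be the number of incidences. All but $2I/L$ of them lie in bundles that are not large; call these *light*. Each element carries at most $h^3\cdot2BL$ light incidences. At most $I/(2h^3BL^2)$ elements have multiplicity above $2h^3BL^2$, so together they carry at most $I/L$ light incidences. Finally, $2h^3BL^2=10bL^{12}$. □

### 3.6 The lower bounds

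Our family consists of all valid views, together with $2^{\lceil\sqrt M\rceil}$ padding sets of size $r$, each disjoint from all other sets. The ground set is their union. We convert the sets to points as in Section 3.1.

**Size.** The view of $F$ on $H_u$ depends only on $F$ modulo $\ell_u^{2hmb}$, because each entry of the signature is a derivative of smaller order. Use $\ell_u,z_1,\dots,z_m$ as coordinates. The coefficient of each power of $\ell_u$ has degree less than $(m+1)s$ in each $z_i$. It thus has at most $((m+1)s)^m\le3T/s$ monomials. The residues of tables therefore form a vector space of dimension at most

$$2hmb\cdot\frac{3T}s\cdot|W|\cdot\frac{2Lt}T=O(b^4L^8t/s).$$

We find a basis by linear algebra and enumerate this space. Writing and checking one view takes time $2^{O(bL^2)}$. Since $\log q\le L$ and $k\le\sqrt M\le M/s$, the whole construction takes time at most $2^{\Lambda M/s}$ for large $c$.

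**Gap.** If the formula is satisfiable, Lemmas 3.6 and 3.1 give a solution of cost at most $Z(\ln q+2)$. Otherwise, Lemma 3.8 applies to the views in any solution $C$, and the incidences of padding sets have multiplicity one. Since $\ln k\le L$, Lemma 3.1 gives

$$\frac{\mathrm{var}(C)}Z\ge\left(1-\frac3L\right)\left(\ln\frac k{10bL^{12}}-2\right)\ge\ln\frac k{10bL^{12}}-5.$$

Taking $c$ large, we have proved the following.

**Theorem 3.9** *Given a 3CNF formula with $M$ clauses, $M$ large, and parameters satisfying (1), one can construct in time $2^{\Lambda M/s}$ an instance of Densest-kPoints-KL and a number $Z>0$ such that:*

*(i) if the formula is satisfiable, then $\mathrm{OPT}\le Z\ln(s\Lambda)$;*

*(ii) otherwise, $\mathrm{OPT}\ge Z\ln(2k/\Lambda)$.*

*The instance has $nd\le2^{\Lambda M/s}$ and $k\le(\log n)^{1/10}$. Its entries take two values, with ratio $\Delta=k+1$.*

It remains to choose the parameters.

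**Theorem 3.10** *The following hold for Densest-kPoints-KL, even when $k\le(\log n)^{1/10}$ and the entries take two values with ratio $k+1$.*

*(a) Under Assumption 1.3, for all constants $\alpha\ge1$ and $0<\delta<1/\alpha$, there is no $\alpha$-approximation in time $(nd)^{O(k^{1/\alpha-\delta})}$. In particular, no constant ratio is achievable in polynomial time.*

*(b) Under Assumption 1.4, there is a constant $c'$ with the following property. Let $\alpha=\alpha(k)\ge1$ be computable in time polynomial in $k$, with $k^{1/\alpha}\ge\log^{c'}k$ for large $k$. Then there is no $\alpha$-approximation in time $(nd)^{O(k^{1/\alpha}/\log^{c'}k)}$. In particular, no ratio $o(\log k/\log\log k)$ is achievable in polynomial time.*

**Proof.** In both parts, let $s$ be the largest power of two not exceeding $k^{1/\alpha}/\Lambda^2$. Then $s\Lambda\le k$ and $\alpha\ln(s\Lambda)\le\ln(k/\Lambda)$, so an $\alpha$-approximation separates the two cases of Theorem 3.9. If it runs in time $(nd)^{O(\eta)}$ with $\eta\ge1$, it decides 3SAT in time

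$$2^{O(\eta M\Lambda^3/k^{1/\alpha})}. \tag{3}$$

(a) Increasing $\alpha$ slightly and decreasing $\delta$, we may assume that $\alpha$ is rational. Fix a constant power of two $m\ge400/\delta$, and set

$$k=\lfloor M^{1/(m+2)}\rfloor,\qquad b=\lceil k^{20/m}\rceil.$$

For large $M$, we have $\Lambda\le k^{\delta/4}$, $s\ge k^{\delta/2}/2\ge b$, and $s(ms)^m\le m^mk^{m+1}\le M$. So (1) holds. With $\eta=k^{1/\alpha-\delta}$, the bound (3) is $2^{O(Mk^{-\delta/4})}$. Since $k=M^{\Omega(1)}$, this contradicts Assumption 1.3.

(b) Set $c'=6c+2c_0$, $b=2$, and $k=2^{\lfloor\sqrt{\log M}/10\rfloor}$. Let $m$ be the least power of two that is at least $20\log k$. Then $\Lambda=\Theta(\log^{2c}k)$, so $s\ge2$ for large $M$. Also $ms\le\Lambda s\le k$, so $s(ms)^m\le k^{m+1}\le M$. Thus (1) holds, and (3) becomes $2^{O(M/\log^{c_0}M)}$. This contradicts Assumption 1.4. For the last statement, take $\alpha=\lfloor\log k/(c'\log\log k)\rfloor$ for large $k$. □

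## 4 A Matching Approximation Algorithm using Core-Sets

Let $K=\min(k,\Delta)$. We show that samples of size about $K^{1/\alpha}$ give ratio $\alpha$. The notation of Section 3 is no longer in use.

### 4.1 A truncated divergence

A sample may miss a coordinate entirely, which can make the divergence to its centroid infinite. We therefore rank points by $\widetilde{\mathrm{KL}}(p,x)=\sum_i\tilde\kappa(p_i,x_i)$, where

$$\tilde\kappa(a,x)=\begin{cases}\kappa(a,x)&\text{if }a\le kx,\\ \kappa(kx,x)+(a-kx)\ln k&\text{otherwise.}\end{cases}$$

Convexity gives $\tilde\kappa\le\kappa$. The truncated cost nevertheless bounds the true variance from above.

**Lemma 4.1** *For every set $C$ of $k$ points and every $x\ge0$, we have $\mathrm{var}(C)\le\sum_{p\in C}\widetilde{\mathrm{KL}}(p,x)$.*

**Proof.** Consider one coordinate, with values $a_1,\dots,a_k$ and center value $x$. Put $a'_i=\min(a_i,kx)$ and $a''_i=a_i-a'_i$. Let $y$ be the mean of the $a''_i$, so that $a''_i\le ky$. By Facts 1.1 and 1.2,

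$$\sum_i\kappa(a_i,\bar a)\le\sum_i\kappa(a_i,x+y)\le\sum_i\big(\kappa(a'_i,x)+\kappa(a''_i,y)\big)\le\sum_i\big(\kappa(a'_i,x)+a''_i\ln k\big).$$

The last sum is $\sum_i\tilde\kappa(a_i,x)$. □

### 4.2 Enumeration algorithm

For $\alpha>1$, define

$$J=1+\ln K,\qquad\beta=1+\frac2{\alpha-1},\qquad s=\left\lceil\frac{16J}{\alpha-1}\left(1+\frac J\alpha\right)^2e^{\beta+J/\alpha}\right\rceil.$$

**Lemma 4.2** *Let $C\subseteq P$ have size $k$, and let $S$ consist of $s$ independent uniform draws from $C$. Then*

$$\mathbf E\sum_{p\in C}\widetilde{\mathrm{KL}}(p,\mathrm{avg}(S))\le\alpha\cdot\mathrm{var}(C).$$

**Proof.** We argue for each coordinate separately. A coordinate of mean zero contributes nothing. Otherwise, by homogeneity, assume its mean is $1$. Let $X$ be its value at a uniform point of $C$, let $v=\mathbf E\,\kappa(X,1)$, and let $x$ be the sample mean, independent of $X$. We must show that $\mathbf E\,\tilde\kappa(X,x)\le\alpha v$.

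We always have $\tilde\kappa(X,x)\le X\ln k+x$. When $\Delta$ is finite, $X\le\Delta x$, so the same bound holds with $\Delta$ in place of $k$. Also $\mathbf E_X\,\kappa(X,x)=v-\ln x-1+x$. Since $\mathbf Ex=1$, these bounds give

$$\mathbf E\,\tilde\kappa(X,x)\le\mathbf E\min(v-\ln x,\,J).$$

This settles the case $v\ge J/\alpha$. For $v<J/\alpha$, it suffices to prove $\mathbf E\min(-\ln x,J)\le(\alpha-1)v$.

Put $U=e^{v+\beta}$, $X'=\min(X,U)$, and $\mu=\mathbf EX'$. Convexity gives $\kappa(X,1)\ge(X-X')\ln U$. Hence $1-\mu\le v/(v+\beta)$, that is,

$$1/\mu\le1+v/\beta.$$

On $(0,U]$, the second derivative of $\kappa(\cdot,1)$ is at least $1/U$. Therefore

$$\mathbf{Var}[X']\le\mathbf E(X'-1)^2\le2U\,\mathbf E\,\kappa(X',1)\le2Uv.$$

Truncate the sampled values at $U$, and let $y$ be their mean divided by $\mu$. Then $x\ge\mu y$, $\mathbf Ey=1$, and $\mathbf{Var}[y]\le2Uv(1+v)^2/s$. For every $y\ge0$,

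$$\min(-\ln y,J)\le1-y+4J(1-y)^2.$$

For $y\ge1/2$ this follows from Taylor's theorem, and for $y<1/2$ the right side exceeds $J$. Consequently,

$$\mathbf E\min(-\ln x,J)\le\frac v\beta+\frac{8JU(1+v)^2}s\,v.$$

By the choices of $\beta$ and $s$, each term is at most $(\alpha-1)v/2$. □

The algorithm is now immediate.

> **TruncatedEnumeration**$(P,k,\alpha)$:
> 1. For every multiset $S$ of $s$ points of $P$, let $C_S$ be the $k$ points with smallest $\widetilde{\mathrm{KL}}(p,\mathrm{avg}(S))$.
> 2. Return the $C_S$ of smallest variance.

Apply Lemma 4.2 to an optimal solution. For some $S$, the truncated cost of that solution is at most $\alpha\cdot\mathrm{OPT}$. The truncated cost of $C_S$ is no larger, so Lemma 4.1 gives $\mathrm{var}(C_S)\le\alpha\cdot\mathrm{OPT}$.

**Theorem 4.3** *For every $\alpha>1$, Densest-kPoints-KL has a deterministic $\alpha$-approximation using $O(sn^{s+1}d)$ arithmetic operations, comparisons, and evaluations of the logarithm. For fixed $\alpha$, and also uniformly for $\alpha\ge2$,*

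$$s=O\big(K^{1/\alpha}\log^3(2K)\big),\qquad K=\min(k,\Delta).$$

*For every fixed $\delta>0$, the ratio $\max(2,\delta(1+\ln K))$ is achieved with constant $s$.*

## 5 Conclusion and Future Work

Under Assumption 1.3, the best running-time exponent for a fixed ratio $\alpha>1$ in Densest-kPoints-KL is $\min(k,\Delta)^{1/\alpha\pm o(1)}$, and core-set enumeration attains it. Under Assumption 1.4, it is optimal up to polylogarithmic factors in the exponent.

In particular, under Assumption 1.3, the scheme obtained from [2, 9] cannot be extended to arbitrary distributions. Nor can its exponent be lowered to $g(\epsilon)\Delta^{1-\delta}$ for all $\epsilon$, for any function $g$ and any fixed $\delta>0$. This follows from Theorem 3.10(a) with $\alpha$ close to $1$.

Three questions remain. First, under Assumption 1.4 the best polynomial-time ratio lies between the orders $\log k/\log\log k$ and $\log k$; which is correct? Second, can constant ratios be excluded assuming only $\mathrm P\ne\mathrm{NP}$, or only $\mathrm{FPT}\ne\mathrm W[1]$? Third, our gap relies on the logarithm in Lemma 3.1, so it does not decide whether the exponent $O(1/\epsilon)$ of [9] is optimal for squared Euclidean distance.
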